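# Safe constant barrier updates for a full-Newton step algorithm in convex quadratic optimization with prescribed matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Full-Newton step algorithms for convex quadratic optimization are analyzed with a barrier update $\theta$ of order $1/\sqrt n$, but they are tested with values such as $\theta=1/2$. We ask how large a constant update is allowed by a given constraint matrix $A$ and Hessian $Q$. An update is called safe if the algorithm stays strictly feasible and terminates for all strictly feasible data and all central starting points. For every Darvay–Takács power direction, we prove that the largest safe update lies between constant multiples of $1/(\kappa\ell)$ and $1/\kappa$. Here $\kappa\in[1,\sqrt n]$ is a maximum-norm constant of $(A,Q)$, $\ell=\min\{\kappa,1+\log_2(\sqrt n/\kappa)\}$, and the constants depend only on the power. For linear and separable quadratic objectives, the exact order is $1/\sqrt{n_A}$, where $n_A$ is the size of the largest indecomposable block of $A$. For the obstacle problem on a cubic grid of fixed dimension $d\ge3$, it is $n^{-1/d}$.

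**AMS subject classifications (2020):** 90C51; 90C20.

**Keywords:** Interior point algorithm; Convex quadratic programming; Full Newton step; Barrier update; Algebraic transformation.

## 1 Introduction

The simplest primal-dual interior point methods multiply the barrier parameter by a constant $1-\theta$ and then take one full Newton step. For convex quadratic optimization (CQO), Monteiro and Adler [11] showed that an update of order $1/\sqrt n$ is always allowed.

Many search directions for these methods come from the algebraic equivalent transformation technique of Darvay [4], which Achache [2] carried over to CQO. Darvay and Takács [5] proposed a second transformation and used it with $\psi(t)=t^2$. Higher powers were treated in [6], and the extension to CQO in [15]. Recently, Kraria, Merikhi, and Benterki [7] studied $\psi(t)=t^{5/4}$. They prove convergence for $\theta=1/(7\sqrt n)$, while their experiments succeed with $\theta=1/2$ on two families with thousands of variables. This suggests the question studied here: for which matrices $(A,Q)$ does a large constant update work, whatever the vectors $b$ and $c$?

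Earlier bounds that exploit the matrices concern other algorithms. Vavasis and Ye [13] and Dadush et al. [3] use layered least squares steps, and Lee and Sidford [8] reweight the barrier. Mizuno, Todd, and Ye [10] estimate adaptive steps under a randomness assumption. Vladu [14] obtains $\tilde O(n^{1/3})$ adaptive iterations when there are no equations and $Q$ is an M-matrix. The work closest in method is that of Ma, Végh, and Vladu [9] on sufficient complementarity problems. They study the largest Euclidean norm of the scaled Newton operator, and they analyze Newton's method in a changing weighted norm. For CQO, that Euclidean norm never exceeds one.

We show that the maximum norm answers the question. It defines a constant $\kappa(A,Q)$ that determines the largest safe update of every pair $(A,Q)$ up to a logarithmic factor (Theorem 1). The resulting iteration bound, for the unchanged algorithm started near the central path, is never worse in order than the classical one, and it can be far smaller. We also show that every indecomposable $A$, however sparse or well conditioned, has largest safe update of exact order $1/\sqrt n$ (Theorem 2). To our knowledge, such two-sided bounds for each individual pair are new. They concern constant updates and give no lower bound for adaptive methods.

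The paper has six sections. Section 2 fixes the notation. Section 3 recalls the algorithm and introduces $\kappa$. The main results are proved in Section 4. Section 5 applies them to examples, including the two families of [7], and Section 6 concludes.

## 2 Preliminaries

We study the pair of problems

$$\min\Big\{\tfrac12x^TQx+c^Tx:\ Ax=b,\ x\ge0\Big\},\tag{P}$$

$$\max\Big\{b^Ty-\tfrac12x^TQx:\ A^Ty+s=Qx+c,\ s\ge0\Big\},\tag{D}$$

where $Q$ is symmetric positive semidefinite and $A\in\mathbb R^{m\times n}$ has rank $m$, with $0\le m<n$.

Operations on vectors, and absolute values of matrices, are taken componentwise. We write $e$ for the all-ones vector, $e_i$ for the coordinate vectors, and $\|\cdot\|$ for the Euclidean or spectral norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. A norm $N$ is *monotone* if $|r|\le|r'|$ implies $N(r)\le N(r')$.

Let $\mathcal F^0$ be the set of feasible $(x,y,s)$ with $x,s>0$. Such a point is *central* if $xs=\mu e$ for some $\mu>0$. Any $x,s>0$ give a point of $\mathcal F^0$ for suitable data, namely

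$$b=Ax,\qquad c=s-Qx,\qquad y=0.\tag{1}$$

A set $J$ of indices is a *separator* if $\ker A$ is invariant under the coordinate projection onto $J$. The minimal nonempty separators partition $\{1,\dots,n\}$, and we call them the *blocks* of $A$. They are the connected components of the column matroid of $A$. Equivalently, they describe the finest block diagonal form reachable by row operations and column permutations. We denote the largest block size by $n_A$, and call $A$ *indecomposable* if $n_A=n$.

## 3 Search direction and safe updates for CQO

Fix $\gamma>0$ and $\psi(t)=t^\gamma$. The choice in [7] is $\gamma=5/4$. Put $v=\sqrt{xs/\mu}$. Newton's method for the Darvay–Takács equation $\psi(v^2)=\psi(v)$ gives

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=Q\Delta x,\qquad s\Delta x+x\Delta s=\mu vp_v,\tag{2}$$

where

$$p_v=\phi(v),\qquad \phi(t)=\frac{2t(1-t^\gamma)}{\gamma(2t^\gamma-1)},\qquad t>2^{-1/\gamma}.$$

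We have $\phi(1)=0$ and $\phi'(1)=-2$. Hence there is $K=K(\gamma)\ge2$ such that, for $t>0$ with $|t^2-1|\le1/K$, the value $\phi(t)$ is defined and

$$|\phi(t)|\le2|t^2-1|,\qquad |t^2-1+t\phi(t)|\le K(t^2-1)^2.\tag{3}$$

With $d_x=v\Delta x/x$, $d_s=v\Delta s/s$ and $q_v=d_x-d_s$, we have $d_x+d_s=p_v$. The full step gives

$$x_+=x\Big(e+\frac{d_x}v\Big),\qquad s_+=s\Big(e+\frac{d_s}v\Big),\qquad \frac{x_+s_+}\mu=v^2+vp_v+d_xd_s.\tag{4}$$

**Algorithm 1** (full-Newton step algorithm, as in [7])

> **Input:** $\theta\in(0,1)$; $(x^0,y^0,s^0)\in\mathcal F^0$; $\mu^0=(x^0)^Ts^0/n$; $\epsilon\in(0,n\mu^0)$.
>
> Set $(x,y,s,\mu):=(x^0,y^0,s^0,\mu^0)$.
>
> **While** $x^Ts>\epsilon$: set $\mu:=(1-\theta)\mu$, solve (2), and add $(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$.

**Definition 1.** The update $\theta$ is *safe* for $(A,Q)$ if, for all $(b,c)$ with $\mathcal F^0\neq\emptyset$, all central starting points and all $\epsilon$, Algorithm 1 is well defined, stays in $\mathcal F^0$ and stops. The supremum of the safe updates is denoted by $\theta^*=\theta^*(A,Q)$.

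Let the columns of $Z$ form a basis of $\ker A$. For $w>0$ and $W=\operatorname{diag}(w)$, define the symmetric matrices

$$G(w)=Z\big(Z^T(Q+W)Z\big)^{-1}Z^T,\qquad R(w)=W^{1/2}G(w)W^{1/2},\qquad S(w)=2R(w)-I.$$

They do not depend on the choice of $Z$, and

$$G(w)-G(w')=G(w')(W'-W)G(w)=G(w)(W'-W)G(w').\tag{5}$$

If $Au=0$ and $z-Qu\perp\ker A$, then $Z^T(Wu+z)=Z^T(Q+W)u$, and therefore

$$R(w)\Big(\sqrt w\,u+\frac z{\sqrt w}\Big)=\sqrt w\,u.\tag{6}$$

For $w=s/x$ and $(u,z)=(\Delta x,\Delta s)/\sqrt\mu$, this reads

$$d_x=R(w)p_v,\qquad q_v=S(w)p_v.$$

Since $R-R^2=W^{1/2}GQGW^{1/2}\succeq0$, we have $0\preceq R\preceq I$ and $\|S\|\le1$. This is the inequality $\|q_v\|\le\|p_v\|$ on which the analysis in [7] rests. We introduce

$$\kappa=\sup_{w>0}\|S(w)\|_\infty,\qquad \sigma=\sup_{w>0}\|S(w)e\|_\infty.$$

Thus $\kappa$ is the best constant in the maximum-norm version of that inequality, over all scalings and right-hand sides. Both suprema are attained on the compact closure $\mathcal R(A,Q)$ of $\{R(w):w>0\}$.

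**Remark 1.** As $\lambda\to\infty$, $R(\lambda w)$ tends to the matrix $R(w)$ of the pair $(A,0)$. Hence $\mathcal R(A,0)\subset\mathcal R(A,Q)$. For $Q=0$ we have $S^2=I$. It follows that $1\le\kappa\le\sqrt n$ for every pair.

## 4 Analysis of convergence and complexity

We first bound $\theta^*$ from above, then from below, and finally relate $\kappa$ to the blocks of $A$.

At a central point the algorithm only sees the vector $Se$. The first lemma shows that this vector already detects $\kappa$.

**Lemma 1.** We have $\sigma\ge(\kappa-1)/2$.

*Proof.* Multiply $w_j$ by $\lambda>0$. By the Sherman–Morrison formula, $R$ becomes $R'$, where for $k,l\ne j$

$$R'_{kl}=R_{kl}-\frac{(\lambda-1)R_{kj}R_{jl}}{1+(\lambda-1)R_{jj}},\quad R'_{kj}=\frac{\sqrt\lambda\,R_{kj}}{1+(\lambda-1)R_{jj}},\quad R'_{jj}=\frac{\lambda R_{jj}}{1+(\lambda-1)R_{jj}}.\tag{7}$$

By continuity, (7) maps $\mathcal R(A,Q)$ into itself.

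Call $j$ *isolated* if $R_{kj}=0$ for all $k\neq j$. If $j$ is not isolated, then $0\preceq R\preceq I$ forces $0<R_{jj}<1$. The limits $\lambda\to0$ and $\lambda\to\infty$ in (7) then give two elements of $\mathcal R(A,Q)$. Their entries for $k,l\ne j$ are

$$R_{kl}+\frac{R_{kj}R_{jl}}{1-R_{jj}}\qquad\text{and}\qquad R_{kl}-\frac{R_{kj}R_{jl}}{R_{jj}}.\tag{8}$$

In both, $j$ is isolated, and previously isolated indices remain so.

Choose $R\in\mathcal R(A,Q)$ and a row $i$ of $S=2R-I$ attaining $\kappa$. For $\tau=\pm1$, put

$$P_\tau=\{i\}\cup\{l:\tau S_{il}>0\},\qquad g_\tau=\tau\sum_{l\in P_\tau}S_{il}.$$

Then $g_1+g_{-1}=\sum_{l\ne i}|S_{il}|\ge\kappa-1$. Fix $\tau$ with $g_\tau\ge(\kappa-1)/2$, and keep the set $P_\tau$ fixed.

For a nonisolated $j\notin P_\tau$, the two choices in (8) change $g_\tau$ in opposite directions. We can therefore isolate all indices outside $P_\tau$, one after another, without decreasing $g_\tau$. At the end, $\tau(Se)_i=g_\tau\ge(\kappa-1)/2$. □

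The next lemma gives a necessary condition for safety. We set

$$h(\theta)=\frac{2(1-\omega)}{\gamma(2-\omega)},\qquad \omega=(1-\theta)^{\gamma/2}.$$

**Lemma 2.** If $h(\theta)(1+\sigma)>2$, then there are data $(b,c)$ and a central starting point from which the first step produces a negative component. This holds in particular if $\theta>4\max\{2,\gamma\}/(1+\kappa)$.

*Proof.* Choose $w$ with $h(\theta)(1+\|S(w)e\|_\infty)>2$. By (1), the vectors $x^0=w^{-1/2}$ and $s^0=w^{1/2}$ form a central point for suitable data. After the update, $v=(1-\theta)^{-1/2}e$ and $p_v=-h(\theta)v$. From (4),

$$\frac{x_+}{x^0}=e-\frac{h(\theta)}2\big(e+S(w)e\big),\qquad \frac{s_+}{s^0}=e-\frac{h(\theta)}2\big(e-S(w)e\big),$$

and one of these vectors has a negative component.

Moreover, $1-\omega\ge\min\{1,\gamma/2\}\theta$, so $h(\theta)\ge\theta/\max\{2,\gamma\}$. The last assertion now follows from Lemma 1. □

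For the converse, we must control products of Newton operators taken at different scalings. The following lemma is the main step. It is similar in spirit to the localization theorem for electrical flows [12], which we do not use. From now on,

$$\rho=\tfrac1{25},\qquad B(\bar w)=\{w:\|w/\bar w-e\|_\infty\le\rho\}.$$

**Lemma 3.** Let $a,a'\in\mathbb R^n$, $f(w)=a^TG(w)a'$ and $M=\max_{w\in B(e)}|f(w)|$. Let $w',w''\in B(e)$, $\xi=G(w')a$ and $\eta=G(w'')a'$. Then, for every $\Lambda\ge1$,

$$\sum_j|\xi_j\eta_j|\le100(1+\log_2\Lambda)M+\frac{2\|\xi\|\|\eta\|}\Lambda.$$

*Proof.* We may assume $\xi\eta\neq0$. Applying (5) twice gives

$$f(w)=f(w')+\xi^T(W'-W)\eta+\xi^T(W'-W)G(w)(W''-W)\eta.\tag{9}$$

For $l\in\mathbb Z$, let

$$J_l=\{j:2^l|\eta_j|\le|\xi_j|<2^{l+1}|\eta_j|\},\qquad \pi_l=\sum_{j\in J_l}|\xi_j\eta_j|,$$

and let $\pi_k$ be the largest of these sums. Define $w^+,w^-\in B(e)$ by

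$$w_j^\pm=\begin{cases}w''_j,&|\xi_j|<2^k|\eta_j|,\\ 1\pm\rho\operatorname{sign}(\xi_j\eta_j),&j\in J_k,\\ w'_j,&\text{otherwise.}\end{cases}$$

The vector $(W'-W^\pm)\xi$ is supported on the sets $J_l$ with $l\le k$. The vector $(W''-W^\pm)\eta$ is supported on those with $l\ge k$. On $J_l$ we have $\xi_j^2\le2^{l+1}|\xi_j\eta_j|$ and $\eta_j^2\le2^{-l}|\xi_j\eta_j|$. Summing the geometric series, we get

$$\|(W'-W^\pm)\xi\|^2\le4\rho^2\,2^{k+2}\pi_k,\qquad \|(W''-W^\pm)\eta\|^2\le4\rho^2\,2^{1-k}\pi_k.$$

On $B(e)$ we have $\|G(w)\|\le1/(1-\rho)$. Hence, at $w=w^\pm$, the last term of (9) has absolute value at most

$$\frac{8\sqrt2\,\rho^2}{1-\rho}\,\pi_k\le\frac\rho2\,\pi_k.$$

Since $\xi^T(W^+-W^-)\eta=2\rho\pi_k$, we obtain $2M\ge f(w^-)-f(w^+)\ge\rho\pi_k$. Thus $\pi_l\le50M$ for all $l$.

Put $t=\|\xi\|/\|\eta\|$. The indices with $|\xi_j|>\Lambda t|\eta_j|$ contribute at most $\|\xi\|\|\eta\|/\Lambda$ to $\sum_j|\xi_j\eta_j|$. The same holds for those with $|\xi_j|<t|\eta_j|/\Lambda$. The remaining nonzero terms lie in at most $2+2\log_2\Lambda$ of the sets $J_l$, which proves the lemma. □

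We now describe the norms in which proximity to the central path will be measured.

**Definition 2.** A pair of numbers $\alpha,\Gamma\ge1$ is *admissible* if there are monotone norms $N_{\bar w}$, indexed by $\bar w>0$, such that for all $r\in\mathbb R^n$ and $w\in B(\bar w)$:

1. $\max\{\|r\|_\infty,\|R(w)r\|_\infty\}\le N_{\bar w}(r)\le\|r\|$;
2. $N_{\bar w}(e)\le\alpha$;
3. $N_{\bar w}(R(w)r)\le\Gamma N_{\bar w}(r)$;
4. either $N_{\bar w}$ is independent of $\bar w$, or $2^{-\lfloor\Gamma/20\rfloor}\sqrt n\le\alpha$.

**Lemma 4.** Let $\ell=\min\{\kappa,\,1+\log_2(\sqrt n/\kappa)\}$. Then $(\kappa,120\ell)$ is admissible.

*Proof.* The rows of $R(w)$ have Euclidean norm at most one, and $\|R(w)\|_\infty\le(1+\kappa)/2\le\kappa$. These facts give properties 1 and 2 for both norms below.

If $\ell=\kappa$, take the single norm

$$N(r)=\max\Big\{\|r\|_\infty,\ \sup_{w>0}\big\||R(w)|\,|r|\big\|_\infty\Big\}.$$

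Then $N(R(w)r)\le N(e)\|R(w)r\|_\infty\le\kappa N(r)$, as required.

Otherwise, $\ell=1+\log_2\Lambda$ with $\Lambda=\sqrt n/\kappa$, and we take

$$N_{\bar w}(r)=\max\Big\{\|r\|_\infty,\ \max_{w\in B(\bar w)}\big\||R(w)|\,|r|\big\|_\infty,\ \frac{\|r\|}\Lambda\Big\}.$$

Property 4 holds because $\lfloor6\ell\rfloor\ge\log_2\Lambda$.

It remains to prove property 3. Replacing $(A,Q)$ by $(A\bar W^{-1/2},\bar W^{-1/2}Q\bar W^{-1/2})$ replaces the map $w\mapsto R(w)$ by $w\mapsto R(\bar ww)$. We may therefore assume $\bar w=e$. Let $w',w''\in B(e)$, and apply Lemma 3 with $a=e_i$ and $a'=\sqrt{w''}\,r$. Here

$$M\le\frac{\sqrt{1+\rho}}{1-\rho}N_e(r),\qquad \frac{\|\xi\|\|\eta\|}\Lambda\le\frac{\sqrt{1+\rho}}{(1-\rho)^2}N_e(r).$$

Consequently,

$$\big(|R(w')|\,|R(w'')r|\big)_i\le(1+\rho)^{3/2}\sum_j|\xi_j\eta_j|\le\Big(\frac{13}{12}\Big)^2(100\ell+2)N_e(r)\le120\ell\,N_e(r).$$

The other two terms in $N_e(R(w'')r)$ are at most $N_e(r)$. □

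The following lemma shows that admissible norms control the whole run.

**Lemma 5.** Let $(\alpha,\Gamma)$ be admissible and $\beta=1/(4K+32\Gamma)$. Suppose that

$$\theta\le\frac\beta{12\alpha},\qquad \Big\|\frac{x^0s^0}{\mu^0}-e\Big\|\le\frac\beta4.$$

Then Algorithm 1 is well defined, stays in $\mathcal F^0$, and stops after at most $\big\lceil\frac1\theta\ln\frac{2n\mu^0}\epsilon\big\rceil$ iterations.

*Proof.* Let $\mu^k=(1-\theta)^k\mu^0$, $r^k=x^ks^k/\mu^{k+1}-e$, $w^k=s^k/x^k$ and $N_k=N_{w^k}$. We prove by induction that $x^k,s^k>0$ and $N_k(r^k)\le\beta$.

We have $r^0=\frac\theta{1-\theta}e+\hat r$ with $\|\hat r\|\le\beta/2$. Hence $N_0(r^0)\le2\theta\alpha+\beta/2\le\beta$.

Assume the claim for all $j<k$, and consider step $j$. There $v^2=e+r^j$ and $\|r^j\|_\infty\le\beta\le\min\{1/K,1/40\}$. By (3),

$$p_v=\Phi_jr^j,\qquad r^j+vp_v=E_jr^j,$$

where $\Phi_j$ and $E_j$ are diagonal, with entries bounded in absolute value by $2$ and $K\beta$, respectively. Property 1 gives $\|d_x\|_\infty\le N_j(p_v)\le2\beta$, and so $\|d_s\|_\infty\le4\beta$. Since $v\ge e/2$, it follows from (4) that $x^{j+1},s^{j+1}>0$ and

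$$\|\ln(w^{j+1}/w^j)\|_\infty\le2(4\beta+8\beta)=24\beta.\tag{10}$$

The last identity in (4) becomes

$$r^{j+1}=\frac\theta{1-\theta}e+T_jr^j,\qquad T_j=\frac{E_j+\operatorname{diag}(d_s)R(w^j)\Phi_j}{1-\theta}.\tag{11}$$

Consider any monotone norm in which $R(w^j)$ has operator norm at most $\Gamma$. In it, $T_j$ has operator norm at most $2(K\beta+8\beta\Gamma)=1/2$. This applies to the Euclidean norm for every $j<k$.

It also applies to $N_k$ for $k-H\le j<k$, where $H$ is chosen as follows. If the norms do not depend on $\bar w$, take $H=\infty$. Otherwise, take $H=\lfloor\Gamma/20\rfloor$. Then $24\beta H\le3/80<\ln(1+\rho)$, so (10) gives $w^j\in B(w^k)$.

Iterating (11) yields

$$r^k=T_{k-1}\cdots T_0\,\hat r+\frac\theta{1-\theta}\sum_{l=0}^kT_{k-1}\cdots T_{k-l}\,e,$$

where the term $l=0$ of the sum is $e$. We estimate the terms with $l\le H$ in $N_k$. All other terms are estimated in the Euclidean norm, which dominates $N_k$. Using property 4, we get

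$$N_k(r^k)\le\frac\beta2+2\theta\big(2\alpha+2^{-H}\sqrt n\big)\le\frac\beta2+6\theta\alpha\le\beta.$$

This completes the induction. Finally, $(x^k)^Ts^k\le(1+\beta)n\mu^{k+1}\le2n\mu^0\exp(-k\theta)$, which gives the iteration bound. □

The last lemma shows that every large block of $A$ makes $\kappa$ large. Its proof prescribes the products $u_jz_j$ by means of a weighted analytic center. For graphs, this is the fixed-energy construction of Abrams and Kenyon [1].

**Lemma 6.** For every $Q$, we have $\kappa\ge\sqrt{n_A}$ and $\sigma\ge\sqrt{(n_A+1)/2}$.

*Proof.* By Remark 1, we may take $Q=0$. Then $S(w)$ is block diagonal along the blocks of $A$. If $n_A=1$, its diagonal entries are $\pm1$ and the claim is clear. Otherwise, we restrict to a largest block and assume $n=n_A\ge2$.

Write $i\sim j$ if $i=j$ or the rational function $G_{ij}(w)$ is not identically zero. By (5), $\partial G_{il}/\partial w_j=-G_{ij}G_{jl}$, so $\sim$ is an equivalence relation. The range of $G(w)$ is $\ker A$, so each class is a separator. Hence there is only one class, and we can choose $w^0$ with $R_{1j}(w^0)\ne0$ for all $j\ge2$.

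Put

$$u^0=\frac{R(w^0)e_1}{\sqrt{w^0}}\in\ker A,\qquad z^0=\sqrt{w^0}\,\big(e_1-R(w^0)e_1\big)\perp\ker A.$$

Then $u_1^0>0$, and $u_j^0z_j^0<0$ for $j\ge2$. Let $\tau_j=\operatorname{sign}u_j^0$ and

$$\Pi=\{u\in\ker A:\ u_1=u_1^0,\ \tau_ju_j>0\ \text{for } j\ge2\}.$$

This set contains $u^0$. It is bounded, because $u^Tz^0=0$ gives $\sum_{j\ge2}|u_jz_j^0|=u_1^0z_1^0$ on $\Pi$.

Let $a$ be any vector with $\|a\|=1$ and $\tau_ja_j>0$ for $j\ge2$. The function $\frac14\sum_{j\ge2}a_j^2\ln(\tau_ju_j)$ attains its maximum on $\Pi$ at some $u$. The optimality conditions provide $z\perp\ker A$ with $u_jz_j=-a_j^2/4$ for $j\ge2$. Since $u^Tz=0$, we also have $u_1z_1=(1-a_1^2)/4$.

The vectors $u$ and $e_1+a$ have the same nonzero signs, so we may define $w>0$ by $\sqrt w\,u=(e_1+a)/2$. Then $z/\sqrt w=(e_1-a)/2$, and (6) gives $S(w)e_1=a$. Thus every such $a$ is the first row of some $S(w)$.

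Taking all $|a_j|=1/\sqrt n$ gives $\kappa\ge\sqrt n$. Next, at least $(n-1)/2$ of the signs $\tau_2,\dots,\tau_n$ agree. Let $a$ tend to a unit vector that is constant on these indices and on the index $1$, and zero elsewhere. This gives $\sigma\ge\sqrt{(n+1)/2}$. □

We can now state the main results. Let $C=48(K+960)$, which depends only on $\gamma$. We have not tried to optimize it.

**Theorem 1.** For every pair $(A,Q)$, with $\ell=\min\{\kappa,1+\log_2(\sqrt n/\kappa)\}$,

$$\frac1{C\kappa\ell}\le\theta^*(A,Q)\le\frac{4\max\{2,\gamma\}}{1+\kappa},$$

and every positive $\theta\le1/(C\kappa\ell)$ is safe. If $\theta=1/(C\kappa\ell)$ and the starting point satisfies $\|x^0s^0/\mu^0-e\|\le1/(C\ell)$, then Algorithm 1 stops after at most

$$\Big\lceil C\kappa\ell\,\ln\frac{2n\mu^0}\epsilon\Big\rceil$$

iterations. In particular, a family of pairs $(A,Q)$, of any dimensions, has a common safe update if and only if $\kappa$ is bounded on it.

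*Proof.* The upper bound is Lemma 2. For $(\alpha,\Gamma)=(\kappa,120\ell)$ we have $\beta\ge12/(C\ell)$, so Lemmas 4 and 5 give safety and the iteration bound. The last assertion follows because $\ell\le\kappa$. □

**Theorem 2.** For every pair $(A,Q)$, each safe update satisfies

$$h(\theta)\Big(1+\sqrt{(n_A+1)/2}\Big)\le2.$$

Suppose in addition that $Q_{ij}=0$ whenever $i$ and $j$ lie in different blocks of $A$. This holds if $Q$ is zero or diagonal, and for every $Q$ if $A$ is indecomposable. Then $\kappa=\sqrt{n_A}$ and

$$\frac1{C\sqrt{n_A}}\le\theta^*(A,Q)\le\frac{4\max\{2,\gamma\}}{1+\sqrt{n_A}}.$$

*Proof.* The first assertion follows from Lemmas 2 and 6. Under the additional hypothesis, $R(w)$ and $S(w)$ are block diagonal along the blocks $J$ of $A$, with blocks of spectral norm at most one. Hence $\kappa\le\sqrt{n_A}$, and Lemma 6 gives equality. The norm $N(r)=\max_J\|r_J\|$ shows that $(\sqrt{n_A},1)$ is admissible. Lemmas 5 and 2 now give the two bounds. □

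**Remark 2.** Since $\kappa\ell\le2\sqrt n$, Theorem 1 recovers the classical order of complexity for every pair. Moreover, Lemma 2 uses only the first step. So if the first step with update $\theta$ is feasible for all data and all central starting points, then the whole run is safe with an update smaller by a factor $O(\ell)$.

**Remark 3.** The proofs use only (3) and a linear lower bound on $h(\theta)$. The classical direction $\phi(t)=1/t-t$ has $h(\theta)=\theta$. Darvay's direction $\phi(t)=2(1-t)$ has $h(\theta)=2(1-\sqrt{1-\theta})\ge\theta$. Both theorems therefore hold for these directions as well, with $\max\{2,\gamma\}$ replaced by $1$.

## 5 Comparative examples

All statements in this section are proved rather than observed numerically. In the first two examples we take $\gamma=5/4$ and $\theta=1/2$, as in the experiments of [7].

**Example 1** (the matrices of [7, Example 6]). Let $A=(I\ \ I)$ and $Q=I$, so that $n_A=2$. We show that $\theta=1/2$ is safe for every $n$.

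On $[1,2]$, the function $-\phi$ is nonnegative and increasing, and $\phi(2)=-1.1741\ldots$ The function $t+\phi(t)/2$ is also increasing there. Indeed, with $u=t^{5/4}\ge1$, its derivative is

$$\frac{6u-1}{5(2u-1)}-\frac u{(2u-1)^2}\ge0.$$

Furthermore, $t^2+t\phi(t)\ge1$ by [7, (16)]. This is the arithmetic-geometric mean inequality $2t^{13/4}+3t^2+5\ge10t^{5/4}$.

Suppose that $e\le v\le2e$, and let $\{i,j\}$ be a block. Then $(q_v)_i^2\le(p_v)_i^2+(p_v)_j^2$. Since $d_xd_s=(p_v^2-q_v^2)/4$, relation (4) gives

$$\frac12<1-\frac{\phi(2)^2}4\le\frac{(x_+s_+)_i}\mu\le\Big(2+\frac{\phi(2)}2\Big)^2<2.$$

The vectors $v+d_x$ and $v+d_s$ have positive product and positive sum, so $x_+,s_+>0$. After $\mu$ is halved, we again have $e\le v\le2e$. From a central point the first step has $v=\sqrt2\,e$, and the claim follows by induction.

**Example 2** (the matrices of [7, Example 7]). Let $A=e^T$ and $Q=2I$. Then $A$ is indecomposable, so $\theta^*=\Theta(1/\sqrt n)$.

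For the pair $(A,0)$, all off-diagonal entries of $R(w)$ are negative. The signs $\tau_2,\dots,\tau_n$ in the proof of Lemma 6 therefore all agree, which gives $\sigma=\sqrt n$. Since $h(1/2)>0.416$, Lemma 2 shows that $\theta=1/2$ is unsafe for every $n\ge15$.

Multiplying $(x,s,b,c)$ by a positive number does not change $w$, so we can arrange $b=1$. Thus a change of the vector $c$ alone makes the first step fail from some central point.

**Example 3** (obstacle problems). Let $m=0$. Let $Q$ be positive definite and irreducible, with nonpositive off-diagonal entries and $Qe\ge0$. By the discrete maximum principle, $0<(Q^{-1})_{ji}\le(Q^{-1})_{ii}$. Put

$$D_i=\frac{\operatorname{diag}(Q^{-1}e_i)}{(Q^{-1})_{ii}},\qquad N(r)=\max_i\sqrt{r^TD_ir},\qquad \alpha^2=\max_i\frac{(Q^{-1}e)_i}{(Q^{-1})_{ii}}.$$

The symmetric matrix $D_iQ+QD_i$ has nonpositive off-diagonal entries and nonnegative row sums, so it is positive semidefinite. If $u=R(w)r$, then $r=u+W^{-1/2}QW^{-1/2}u$, and hence $u^TD_iu\le u^TD_ir$. The Cauchy–Schwarz inequality gives $N(u)\le N(r)$. Thus $(\alpha,1)$ is admissible, and every positive $\theta\le1/(C\alpha)$ is safe.

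Now let $Q=\Delta_d$ be the $(2d+1)$-point Dirichlet Laplacian on $\{1,\dots,L\}^d$, with diagonal entries $2d$ and $n=L^d$. Comparison with the grid function $j_1(L+1-j_1)/2$ gives $Q^{-1}e\le\frac{(L+1)^2}8e$. Also $(Q^{-1})_{ii}\ge1/(2d)$. Therefore $\alpha\le\sqrt d\,(L+1)/2$.

For fixed $d\ge3$, this order is exact. Let $\lambda_1\le d\pi^2/L^2$ be the smallest eigenvalue of $Q$, and let $\varphi>0$ be its eigenvector, with largest entry $\varphi_i=1$. The matrix $R=R(\lambda_1e)=\lambda_1(Q+\lambda_1I)^{-1}$ is entrywise nonnegative, so $(Re)_i\ge(R\varphi)_i=1/2$.

The number $2d(Q^{-1})_{ii}$ is at most the expected number of visits of simple random walk on $\mathbb Z^d$ to its starting point. This is finite for $d\ge3$ by Pólya's theorem. Hence $R_{ii}\le\lambda_1(Q^{-1})_{ii}=O(L^{-2})$. Applying (7) with $j=i$ and $\lambda=(1-R_{ii})/R_{ii}$ gives

$$\kappa\ge\frac{\sum_{k\ne i}R_{ik}}{\sqrt{R_{ii}(1-R_{ii})}}\ge\frac{1/2-R_{ii}}{\sqrt{R_{ii}}}=\Omega(L).$$

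Together with Lemma 2, this proves $\theta^*=\Theta(n^{-1/d})$.

For $Q=I+\Delta_d$, we have $Q^{-1}e\le e$ and $\alpha^2\le2d+1$. So there is a safe update independent of $n$, although the problem does not split.

**Example 4.** Let $m=0$, $n\ge2$, $a=(e-e_1)/\sqrt{n-1}$ and $Q=I+\frac12(e_1a^T+ae_1^T)$. Here $n_A=1$, and $Q$ has condition number $3$. However, $R(e)e_1=(8e_1-2a)/15$, so $\kappa\ge\frac4{15}\sqrt{n-1}$. By Theorem 1, $\theta^*=\Theta(1/\sqrt n)$. Hence the hypothesis on $Q$ in Theorem 2 cannot be dropped.

Table 1 collects these results.

**Table 1:** Order of the largest safe update.

| $A$ | $Q$ | Order of $\theta^*$ |
|---|---|---|
| $(I\ \ I)$ | $I$ | $1$ |
| $e^T$ | $2I$ | $n^{-1/2}$ |
| none | $\Delta_d$, fixed $d\ge3$ | $n^{-1/d}$ |
| none | $I+\Delta_d$, fixed $d$ | $1$ |
| none | Example 4 | $n^{-1/2}$ |

**Notes**

The two large families tested in [7] succeed for different reasons. For the first, the matrices make $\theta=1/2$ safe for all data. For the second, success depends on the data and the starting point. More generally, Theorem 2 shows that for $\gamma=5/4$ the update $\theta=1/2$ is unsafe whenever $A$ has a block of at least $28$ columns, whatever $Q$ is.

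For $Q=\Delta_d$, Lemma 5 gives $O(n^{1/d}\ln(2n\mu^0/\epsilon))$ iterations from a central point. For $d\ge4$, this exponent is smaller than the exponent $1/3$ proved in [14] with adaptive steps for the larger class of all symmetric M-matrices.

## 6 General conclusion

We have determined, up to a logarithmic factor, the largest constant barrier update that a given pair $(A,Q)$ allows for all strictly feasible data and central starting points. It is governed by the maximum-norm constant $\kappa$, and the power in the transformation affects only the constants in our bounds. For linear and separable quadratic objectives, its exact order depends only on the size of the largest block of $A$.

We have not decided whether the factor $\ell$ in Theorem 1 is necessary. It is not needed in Theorem 2 or in any entry of Table 1. It would also be useful to find an efficient way to estimate $\kappa$ for a general Hessian.

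## References

[1] Abrams, A. and Kenyon, R. *Fixed-energy harmonic functions*, Discrete Anal. (2017), arXiv:1505.05785.

[2] Achache, M. *A new primal-dual path-following method for convex quadratic programming*, Comput. Appl. Math., 25(1) (2006), 97–110.

[3] Dadush, D., Huiberts, S., Natura, B. and Végh, L.A. *A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix*, arXiv:1912.06252 (2019).

[4] Darvay, Z. *New interior point algorithms in linear programming*, Adv. Model. Optim., 5(1) (2003), 51–92.

[5] Darvay, Z. and Takács, P.R. *New method for determining search directions for interior-point algorithms in linear optimization*, Optim. Lett., 12 (2018), 1099–1116.

[6] Kheirfam, B. and Nasrollahi, A. *An extension for identifying search directions for interior-point methods in linear optimization*, Asian-Eur. J. Math., 13 (2020), 2050014.

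[7] Kraria, A., Merikhi, B. and Benterki, D. *An improved search direction based on algebraic equivalent transformation technique for convex quadratic optimization*, Iran. J. Numer. Anal. Optim., 16(1) (2026), 220–242.

[8] Lee, Y.T. and Sidford, A. *Path finding I: Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves*, arXiv:1312.6677 (2013).

[9] Ma, H., Végh, L.A. and Vladu, A. *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815 (2026).

[10] Mizuno, S., Todd, M.J. and Ye, Y. *On adaptive-step primal-dual interior-point algorithms for linear programming*, Math. Oper. Res., 18 (1993), 964–981.

[11] Monteiro, R.D.C. and Adler, I. *Interior path following primal-dual algorithms. Part II: Convex quadratic programming*, Math. Program., 44 (1989), 43–66.

[12] Schild, A., Rao, S. and Srivastava, N. *Localization of electrical flows*, Proc. 29th ACM-SIAM Symposium on Discrete Algorithms (2018).

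[13] Vavasis, S.A. and Ye, Y. *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program., 74 (1996), 79–120.

[14] Vladu, A. *Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices*, arXiv:2504.20619 (2025).

[15] Zaoui, B., Benterki, D. and Khelladi, S. *Efficient descent direction of a primal-dual interior point algorithm for convex quadratic optimization*, J. Inf. Optim. Sci. (2025).
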